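# Certified Semi-Analytic Resampling in Lasso on a Fixed Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-analytic resampling predicts the resampling distribution of Lasso from equations derived by the replica method. We prove that such a prediction is accurate on a single deterministic dataset whenever one computable number, its defect, is small. No statistical model for the data is assumed. We require independent resampling weights, comparable numbers of samples and covariates, boundedness and nondegeneracy of the data and the prediction, and, when there is no ridge term, a general position condition. Covariates may be correlated within groups of bounded size and through a bounded number of strong factors. The guarantee covers marginal distributions, selection probabilities and out-of-bag residuals, on average over coordinates and without an explicit rate. For the elastic net there are two further consequences. In a Gaussian factor model with known group covariances, a modified version of the AMPR equations, costing $O(NM)$ per evaluation, is asymptotically exact. On any dataset, the replicated adaptive TAP equations have at most one solution with positive definite parameters.

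**Keywords:** bootstrap, Lasso, stability selection, adaptive TAP equations, Wiener chaos

## 1 Introduction

Variable selection by Lasso becomes more reliable when it is combined with resampling. Bolasso (Bach, 2008) and stability selection (Meinshausen and Bühlmann, 2010) refit the estimator on many perturbed copies of the data and keep the variables that are selected often. The repeated fits are their main cost.

Malzahn and Opper (2003) proposed to compute resampling averages by the replica method and the adaptive TAP approximation (Opper and Winther, 2001). Obuchi and Kabashima (2019) developed this idea for Lasso and obtained the algorithm AMPR. They left open the justification of the replica method, and the treatment of correlated covariates at low cost. They also suggested an empirical rule, based on overlaps between covariates, for deciding whether AMPR can be trusted on a given dataset. Takahashi and Kabashima (2019, 2020) addressed correlations by a replicated vector message passing algorithm, again heuristically.

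These methods make a claim about the dataset at hand, in which only the resampling is random. The rigorous results closest to them have other settings. Clarté et al. (2024) and Koriyama et al. (2024) characterize resampled estimators for Gaussian designs. Dudeja, Sen and Lu (2022) prove universality of regularized least squares for nearly deterministic designs, assuming random column signs, an i.i.d. signal and strong convexity. Gorini et al. (2026) determine the dynamics of a fixed number of polynomial iterations on certain deterministic matrices.

We prove three results.

- Theorem 1 takes a fixed dataset and any candidate prediction, however it was computed. Under the regularity conditions of Section 2.3, a small defect implies that the predicted distributions are accurate on average over coordinates. The defect measures regularized partial correlations between groups of covariates and samples. Large overlaps are therefore allowed.
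- Theorem 2 shows that regular solutions have vanishing defect for Gaussian and rotation invariant designs with group correlations and a bounded number of factors. For a Gaussian linear model with a ridge term, it also proves the existence of regular solutions, and hence exactness, for a low-cost modification of the AMPR equations.
- Theorem 3 shows that, with a ridge term, the adaptive TAP equations have at most one solution on any dataset. A solution exists if the groups are single covariates, the design is connected and the response is nonzero.

As in Bayati and Montanari (2012) and Bolthausen (2014), we construct an approximate solution by iteration, and we then use convexity. The centering of the nonlinearities is that of Ma and Ping (2017). Tree expansions of message passing appear in Bayati, Lelarge and Montanari (2015), Dudeja, Lu and Sen (2023) and Gorini et al. (2026). Here the iteration is run with Wick products in the resampling variables. This requires no symmetry of the design and lets every coordinate have its own parameters.

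Section 2 formulates the problem and states the main theorem, which is proved in Section 3. Section 4 contains the two applications, and Section 5 concludes.

## 2 Formulation for a fixed dataset

### 2.1 Resampled Lasso and its cavity fields

The dataset consists of $X\in\mathbb R^{M\times N}$, with rows $x_\mu^\top$, and $y\in\mathbb R^M$. Let $\hat\beta$ be any minimizer of

$$\frac12\sum_\mu c_\mu(y_\mu-x_\mu^\top\beta)^2+\sum_i\lambda_i|\beta_i|+\frac\rho2\|\beta\|^2. \tag{1}$$

Lasso is the case $\rho=0$, and the elastic net is the case $\rho>0$. The weights $c_\mu$ are i.i.d. nonnegative integers with $\mathbb P(c=0)>0$, $\mathbb P(c=1)>0$ and $\mathbb Ec^2<\infty$. This includes the Poisson bootstrap and Bernoulli subsampling. The penalties $\lambda_i$ are i.i.d. on a finite subset of $(0,\infty)$ and independent of the weights. The two laws and $\rho$ are fixed throughout.

Partition the covariates into groups, which may be singletons. A *site* $a$ is a group or a single sample, and $\omega_a$ denotes its penalties or its weight. Vectors of length $n=N+M$ and $n\times n$ matrices are divided into blocks by sites. The subscripts $\mathrm f$ and $\mathrm s$ denote their covariate and sample parts. Put

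$$J=\begin{pmatrix}0&X^\top\\-X&0\end{pmatrix},\quad \bar y=\begin{pmatrix}0\\y\end{pmatrix},\quad \hat\theta=\begin{pmatrix}\hat\beta\\\hat r\end{pmatrix},\quad \hat u=J\hat\theta+\bar y,$$

where $\hat r_\mu=c_\mu(y_\mu-x_\mu^\top\hat\beta)$.

For a positive definite block diagonal matrix $A$, define the *cavity field* $\hat h=\hat u+A\hat\theta$. The optimality conditions of (1) read $\hat\theta_a=\eta_a(\hat h_a,\omega_a)$, where for samples and groups respectively

$$\eta_\mu(h,c)=\frac{ch}{1+cA_\mu},\qquad \eta_a(h,\lambda)=\arg\min_\beta\Big\{\tfrac12\beta^\top(A_a+\rho)\beta-h^\top\beta+\sum_{i\in a}\lambda_i|\beta_i|\Big\}.$$

When $c_\mu=0$, the field $\hat h_\mu$ is the out-of-bag residual. The replica method asserts that, for the right $A$, each $\hat h_a$ is nearly Gaussian and independent of $\omega_a$.

### 2.2 Self-consistent equations and the defect

A *prediction* is a triple $(A,B,C)$, with $B\in\mathbb R^n$ and $A,C$ positive definite and block diagonal. Let $Z_a\sim\mathcal N(0,C_a)$ be independent of $\omega_a$. The predicted law of $\hat\theta_a$ is that of $\theta_a^*=\eta_a(B_a+Z_a,\omega_a)$. We write $\beta_i^*$ for the covariate coordinates and $\Pi_i=\mathbb P(\beta_i^*\ne0)$. Define

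$$m_a=\mathbb E\theta^*_a,\qquad W_a=\operatorname{Cov}\theta_a^*,\qquad \chi_a=\mathbb E\nabla\eta_a(B_a+Z_a,\omega_a),$$

$$\xi_a(w,\omega)=\eta_a(B_a+w,\omega)-m_a-\chi_aw,\qquad v_a=\operatorname{Cov}\xi_a(Z_a,\omega_a)=W_a-\chi_aC_a\chi_a .$$

We regard $W,\chi,v$ as block diagonal matrices.

On a group, $\nabla\eta_a$ is the inverse of the active principal submatrix of $A_a+\rho$, padded with zeros. Hence at every site

$$0\preceq\nabla\eta_a\,A_a\nabla\eta_a\preceq\nabla\eta_a\preceq A_a^{-1}. \tag{2}$$

The empty and the full active sets both have positive probability, so $0\prec\chi\prec A^{-1}$. We may therefore define

$$L=A+J,\quad D=\chi^{-1}-A,\quad G=(D-J)^{-1},\quad T=\chi^{-1}(G-\chi)\chi^{-1},\quad Q=TvT^\top .$$

The matrices $T_{\rm ff}$ and $T_{\rm ss}$ are symmetric, $T_{\rm fs}=-T_{\rm sf}^\top$, and

$$T=L+L\chi T=L+T\chi L. \tag{3}$$

If $B=Lm+\bar y$, the optimality conditions for $w=\hat h-B$ become $w=T\xi(w)$. The self-consistent equations are

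$$B=Lm+\bar y,\qquad T_{aa}=0,\qquad Q_{aa}=C_a\quad\text{for all sites }a. \tag{4}$$

For singleton groups, the last two conditions say that $G_{aa}=\chi_a$ and $W_a=\sum_bG_{ab}^2v_b/\chi_b^2$. These are the replicated adaptive TAP equations, that is, the moment matching conditions of Takahashi and Kabashima (2019). The fixed points of AMPR replace them by $A_a=\sum_bJ_{ab}^2\chi_b$ and $C_a=\sum_bJ_{ab}^2W_b$.

For a matrix $P$, let $|P|_3=(n^{-1}\sum_{j,j'}|P_{jj'}|^3)^{1/3}$. The *defect* of a prediction is

$$\delta=|T|_3^3+|Q-C|_3^3+\frac1n\|B-Lm-\bar y\|^2. \tag{5}$$

Thus (4) makes the diagonal blocks of $T$ and $Q-C$ vanish, while $\delta$ also examines their other blocks. Computing $\delta$ requires only linear algebra and single-site integrals.

### 2.3 Main theorem

Write $X_I$ for the rows of $X$ in a set $I$. A dataset with a prediction is *$K$-regular* if the following conditions hold.

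**(R1)** Groups have size at most $K$, $K^{-1}\le M/N\le K$, $\|y\|^2\le Kn$, and the columns of $X$ have norm at most $K$. Moreover $X=X_0+X_1$, where $\|X_0\|\le K$, $\operatorname{rank}X_1\le K$, and the orthogonal projection onto the column space of $X_1$ has diagonal entries at most $Kn^{-1/2}$.

**(R2)** $K^{-1}\preceq A\preceq K$, $C\succeq K^{-1}$, $\|T\|\le K$ and $\operatorname{tr}v^4\le Kn$.

**(R3)** If $\rho=0$, then $\|d\|\le K(\|X_Id\|+\|d_{S^c}\|)$ for every $d\in\mathbb R^N$, every set $I$ of samples and every set $S$ of covariates with $|S|\le|I|-\vartheta$. Here

$$\vartheta=\frac12\sum_\mu\mathbb E\frac{1\{c>0\}}{1+cA_\mu}.$$

The term $X_1$ allows common factors whose singular values diverge. Condition (R3) is a quantitative form of general position. We know no efficient way to check it, but Theorem 2 verifies it for designs with a Gaussian component.

**Theorem 1.** *For every $K$ and $\varepsilon>0$ there is $\delta_0>0$, independent of $M$, $N$ and the data, with the following property. If a $K$-regular prediction has defect at most $\delta_0$, then on an enlarged probability space there are $Z_a\sim\mathcal N(0,C_a)$, each independent of $\omega_a$, such that*

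$$\frac1n\sum_a\mathbb E\min\{1,\|\hat h_a-B_a-Z_a\|\}\le\varepsilon .$$

*In addition,*

$$\frac1N\sum_i\sup_t\big|\mathbb P(\hat\beta_i\le t)-\mathbb P(\beta_i^*\le t)\big|\le\varepsilon,\qquad \frac1N\sum_i\big|\mathbb P(\hat\beta_i\ne0)-\Pi_i\big|\le\varepsilon .$$

Equations (4) alone do not suffice. Take $\rho>0$, singleton groups, $X$ equal to the identity and $y=(1,\dots,1)$. The solution for $M=N=1$, which exists by Theorem 3, gives a regular solution for every $N$. Its error is a positive constant, because $\hat\beta_i$ has a discrete law and $\beta_i^*$ does not.

## 3 Handling the resampled system

It suffices to take a sequence of $K$-regular instances with $\delta\to0$ and show that the three errors tend to zero. Constants in $\lesssim$ depend only on $K$, $\rho$ and the resampling laws.

For a sample, put $\varphi=c/(1+cA_\mu)$. Then $\xi_\mu=(\varphi-\chi_\mu)(B_\mu+w)$ and $v_\mu=\operatorname{Var}(\varphi)(B_\mu^2+C_\mu)$, with $\operatorname{Var}\varphi\gtrsim1$. For a group, $\|\eta_a(h,\lambda)-(A_a+\rho)^{-1}h\|\lesssim1$. Consequently the $\xi_a$ are uniformly Lipschitz in $w$, and

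$$\|\xi_a(0,\omega)\|^2\lesssim\operatorname{tr}(v_a+C_a),\qquad \|v\|_F^2+\|Q\|_F^2+\|C\|_F^2\lesssim n,\qquad \sum_a\max_b\|T_{ab}\|=o(n). \tag{6}$$

The last two bounds follow from (R2), (5) and Hölder's inequality.

### 3.1 Stability of the linearized equations

Convexity yields the analogue of the de Almeida–Thouless condition. Below, expectations of derivatives are taken at $w=Z_a$.

**Lemma 1.** *We have $n\to\infty$. There are a constant $\varepsilon_0>0$ and a block diagonal matrix $\ell\succeq\varepsilon_0$, with $\|\ell\|\lesssim1$, such that at every site*

$$\mathbb E\big[\nabla\xi_b\,(T^\top\ell T)_{bb}\nabla\xi_b\big]\preceq\ell_b-\varepsilon_0+O(\|T_{bb}\|).$$

*Proof.* Put $\gamma=\chi-\chi A\chi$ and $\kappa_b=\mathbb E[\nabla\eta_b-\nabla\eta_bA_b\nabla\eta_b]\succeq0$. Then

$$\mathbb E[\nabla\xi_bA_b\nabla\xi_b]=\gamma_b-\kappa_b. \tag{7}$$

For samples, $\gamma_\mu\ge\kappa_\mu=\mathbb E[c/(1+cA_\mu)^2]\gtrsim1$.

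Let $z$ be a unit vector supported on site $b$, and put $w=Tz$ and $\theta=\chi w+z$. By (3), $w=L\theta$. Since $J$ is skew-symmetric, $\theta^\top(w-A\theta)=0$. Expanding gives

$$w^\top\gamma w=z^\top A_bz-z^\top(1-2A_b\chi_b)T_{bb}z. \tag{8}$$

In particular every column of $T$ has norm $\gtrsim1$. Hence $\delta\gtrsim n^{-1/2}$, and $n\to\infty$.

Suppose that $b$ is a group, with columns $X_b$. Block $b$ of $w=L\theta$ gives $X_b^\top\chi_{\rm s}w_{\rm s}=-A_bz+O(\|T_{bb}\|)$. Since $\|X_b\|\lesssim1$, there is a constant $\varepsilon_2>0$ with

$$\sum_\mu\gamma_\mu w_\mu^2\ge\varepsilon_2-O(\|T_{bb}\|).$$

Set $\ell_a=\gamma_a+\varepsilon_0$ on groups and $\ell_\mu=(1-\varepsilon_1)\gamma_\mu+\varepsilon_0$ on samples, where $\varepsilon_0K^2\le\varepsilon_1\varepsilon_2$. On a group we get $(T^\top\ell T)_{bb}\preceq A_b+O(\|T_{bb}\|)$, and (7) gives the claim. On a sample we get $(T^\top\ell T)_{bb}\le A_b+\varepsilon_0K^2+O(|T_{bb}|)$. Since $\kappa_b\gtrsim1$, (7) gives the claim when $\varepsilon_0$ and $\varepsilon_1$ are small. ∎

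### 3.2 Gaussian approximation on trees

Realize each weight and each penalty as a monotone function of one coordinate of a standard Gaussian vector $g$. Number the coordinates inside a site by $\alpha\le K$, padding with zeros. Then $T$ splits into matrices $T^{\alpha\alpha'}$ indexed by sites.

Let $\diamond$ be the Wick product of polynomials in $g$. Define *sources* $Y=(Y_a)$ and *fields* $U=(U_a)$ recursively by

$$Y_a=d_a\,g_a^{\alpha_1}\diamond\cdots\diamond g_a^{\alpha_l}\diamond U^1_a\diamond\cdots\diamond U_a^k\quad(l\ge1\text{ or }k\ge2),\qquad U=T^{\alpha\alpha'}Y, \tag{9}$$

where $d$ is deterministic and uniformly bounded.

A source is represented by a rooted tree. Its edges carry matrices $T^{\alpha\alpha'}$, and each factor $g$ is a *leg* attached to a vertex. A field has one more edge, leading to a new root. The restriction in (9) ensures that *both sides of every edge of a source contain a leg*. In this subsection and the next, $O(\cdot)$ and $o(\cdot)$ may depend on the finitely many trees considered.

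By Wick's formula, the expectation of a product of such variables is a sum over pairings of legs from different factors. Pairing two legs identifies their vertices. Each pairing therefore gives a sum over labelings of a graph by sites. We bound these sums by a rooted form of the estimate of Mingo and Speicher (2012), and recall the argument.

**Lemma 2.** *Let a connected multigraph without bridges carry matrices on its edges and weights on its vertices. Fix the label of one vertex. The sum, over all other labels, of the product of matrix entries and weights is at most the product of the operator norms and sup norms in absolute value.*

*Proof.* Build the graph from the fixed vertex by an ear decomposition. First split that vertex into a start and an end, joined by an identity edge. Orient each open ear from its earlier to its later endpoint in a topological order. For a closed ear, split its base vertex into an incoming and an outgoing copy joined by an identity edge, and orient the ear from the first to the second. At the fixed vertex, use the start and the end as these copies.

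The result is an acyclic graph with the same sum, in which every other vertex has both incoming and outgoing edges. In topological order, such a vertex acts as $\sum_ad_a\,e_a^{\otimes k}(e_a^{\otimes l})^\top$ with $k,l\ge1$, an operator of norm $\|d\|_\infty$. Each edge acts by its matrix or the transpose on one tensor factor. The sum is an entry of the product of these operators. ∎

**Lemma 3.** *For sources $Y,Y'$ and a field $U$,*

$$\max_a\mathbb EU_a^2=O(1),\qquad \max_a\sum_b|\mathbb EY_aY'_b|=O(1),\qquad \sum_a\operatorname{cum}_4(U_a)=o(n).$$

*Proof.* Pair the legs of two sources. Both sides of any edge in one tree are attached to the other tree, so the graph has no bridge. Apply Lemma 2 with $a$ fixed and with arbitrary signs as weights at the second root. This proves the second bound. It implies $\|\operatorname{Cov}Y\|=O(1)$, which gives the first.

The fourth cumulant is the sum over pairings that connect four copies $\tau_1,\dots,\tau_4$ of the source. Each copy is joined to the root $a$ by one edge. Delete the root edge of $\tau_1$. We claim that the remaining graph has no bridge.

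- The other root edges are not bridges, because the pairing connects the four copies.
- Both sides of an edge of $\tau_1$ have legs paired to other copies, and those copies are attached to the root.
- For an edge of $\tau_j$ with $j\ge2$, the upper side is attached to the root. So is the lower side, if one of its legs is paired outside $\tau_1$. Otherwise the lower side is attached to $\tau_1$. It has fewer legs than $\tau_1$, so some leg of $\tau_1$ is paired elsewhere, and this leads to the root.

The contribution of the pairing is therefore $\sum_{a,b}T^{\alpha\alpha'}_{ab}P_{ab}$, where $\sum_b|P_{ab}|=O(1)$ by Lemma 2. This is $o(n)$ by (6). ∎

**Lemma 4.** *Fix finitely many fields. All but $o(n)$ sites can be declared* good *so that the following hold uniformly over good $a,b$, possibly equal. Each fixed Wick product of the variables $U_a,U_b,g_a,g_b$ differs by $o(1)$, in every $L^q$, from the corresponding Hermite polynomial for their covariance. Their joint moments are asymptotically Gaussian, and the covariances between the fields and $(g_a,g_b)$ are $o(1)$.*

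*Proof.* Each variable is a multiple Wiener integral $I_k(f)$. For $0<r<k$, its contractions satisfy $\|f\otimes_rf\|^2=O(\operatorname{cum}_4I_k(f))$, and this cumulant is nonnegative (Nualart and Peccati, 2005; Nourdin and Peccati, 2012, Lemma 5.2.4). By Lemma 3 and (6), we can choose the good sites so that these cumulants and $\max_b\|T_{ab}\|$ are uniformly $o(1)$.

Since $\|f\otimes_rf'\|^2\le\|f\otimes_rf\|\,\|f'\|^2$, a nonempty contraction of two kernels is $o(1)$ unless it exhausts both. The product formula for multiple integrals therefore gives, for any of our variables $V,V_1,\dots,V_k$,

$$V\cdot(V_1\diamond\cdots\diamond V_k)=V\diamond V_1\diamond\cdots\diamond V_k+\sum_j\mathbb E[VV_j]\mathop{\diamond}_{i\ne j}V_i+o(1).$$

The error is small in $L^2$, and hence in $L^q$ by hypercontractivity. This is the Hermite recursion, so the first claim follows by induction. Nonempty Wick products of these variables have mean zero, which gives the Gaussian moments. Finally, $\mathbb E[U_ag_b^\alpha]=O(\|T_{ab}\|)$. ∎

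### 3.3 State evolution with Wick products

**Proposition 1.** *There are random vectors $w$, and $Z_a\sim\mathcal N(0,C_a)$ independent of $\omega_a$, such that*

$$\mathbb E\|w-T\xi(w)\|^2=o(n),\qquad \sum_a\mathbb E\|w_a-Z_a\|^2=o(n).$$

*Moreover, $\operatorname{Var}\sum_af_a(w_a,\omega_a)=o(n^2)$, uniformly over deterministic $f_a$ that are bounded by one and 1-Lipschitz in $w_a$.*

*Proof.* **Step 1: truncation.** Expand in Hermite polynomials,

$$\xi_a(Z_a,\omega_a)=\sum_{k,l}q_{a,kl}\big[{:}Z_a^{\otimes k}\otimes g_a^{\otimes l}{:}\big].$$

The linear maps $q_{a,kl}$ are symmetric in the first $k$ and in the last $l$ arguments. The definition of $\xi$ gives $q_{a,00}=q_{a,10}=0$.

Fix an integer $p$. Call $a$ *retained* if $\|v_a\|+\|C_a\|+\sum_b\|Q_{ab}\|^2\le p$. By (6), the number of other sites is $\lesssim n/p$. Set $q_{a,kl}$ to zero unless $a$ is retained and $k,l\le p$. The remaining coefficients are $O(1)$, since $C\succeq K^{-1}$.

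Let $v^p\preceq v$ be the covariance of the truncated expansion. We claim that

$$\epsilon_p:=\limsup n^{-1}\operatorname{tr}(v-v^p)\to0\qquad(p\to\infty).$$

Discarded sites contribute $\lesssim n/\sqrt p$ to the trace. The terms with $k>p$ contribute $\lesssim\operatorname{tr}C/p$, by the Lipschitz bound. The terms with $l>p$ contribute a uniformly vanishing fraction of $\operatorname{tr}v_a$. For groups, this holds because $\omega_a$ takes finitely many values. For samples, it holds because the functions $(\varphi-\chi_\mu)/\sqrt{\operatorname{Var}\varphi}$ lie in a compact subset of $L^2$.

**Step 2: the iteration.** Define

$$w^0=0,\qquad Y_a^t=\sum_{k,l}q_{a,kl}\big[(w_a^t)^{\diamond k}\diamond g_a^{\diamond l}\big],\qquad w^{t+1}=TY^t,$$

where tensor entries are multiplied by the Wick product. The coordinates of $Y^t$ and $w^t$ are finite sums of sources and fields. For a matrix $R$, put

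$$F(R)_{ab}=\sum_{k,l}k!\,l!\;q_{a,kl}\big(R_{ab}^{\otimes k}\otimes\mathrm{Id}_{ab}^{\otimes l}\big)q_{b,kl}^\top .$$

For $a\ne b$, only terms with $l=0$ and $k\ge2$ occur. Hence $F(R)$ has bounded absolute row and column sums whenever the retained rows and columns of $R$ have bounded Euclidean norms.

Write $P\approx P'$ if $\|P-P'\|_F^2=o(n)$. We have

$$\operatorname{Cov}(Y^t,Y^s)\approx F\big(\operatorname{Cov}(w^t,w^s)\big).$$

Indeed, both sides have bounded absolute row and column sums, by Lemma 3. Their entries between good sites differ uniformly by $o(1)$, by Lemma 4. The rows and columns of the other sites contribute $o(n)$.

Set $R^0=0$ and $R^{t+1}=TF(R^t)T^\top$. These matrices have norm $O(1)$, and $F$ is Lipschitz in the Frobenius norm on matrices with bounded entries. Induction gives

$$\operatorname{Cov}(w^t,w^s)\approx R^{\min(t,s)}. \tag{10}$$

**Step 3: convergence of the covariances.** Set $Q^0=Q$ and $Q^{t+1}=T(F(Q^t)+v-v^p)T^\top$. We claim that $\|Q^t-Q\|=O(1)$ and $Q^t\approx Q$.

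If this holds at time $t$, then $|Q^t-C|_3\to0$, and the retained rows of $Q^t$ have bounded norms. Thus $\|F(Q^t)\|=O(1)$. For $a\ne b$ we have $\|F(Q^t)_{ab}\|^2=O(\|Q^t_{ab}\|^3)$, and the diagonal blocks of $F(Q^t)-F(C)$ are $O(\|Q^t_{aa}-C_a\|)$. Hence $F(Q^t)\approx F(C)=v^p$, which proves the claim at time $t+1$.

The block product $(P\boxtimes P')_{ab}=P_{ab}\otimes P'_{ab}$ is a principal submatrix of $P\otimes P'$. It therefore preserves positive semidefiniteness. It follows that $F$ is monotone on positive semidefinite matrices, so $\Delta^t=Q^t-R^t\succeq0$. Telescoping the powers also gives

$$F(Q^t)-F(R^t)\preceq dF(Q^t)[\Delta^t],$$

where $dF$ is the derivative.

The right side is supported on retained sites. Its off-diagonal blocks are $O(\|Q^t_{ab}\|\|\Delta^t_{ab}\|)$. Over retained $a\ne b$, we have $\sum\|Q^t_{ab}\|^4=o(n)$ and $\sum\|\Delta^t_{ab}\|^4=O(n)$. The off-diagonal part is therefore $\approx0$. In the diagonal part we may replace $Q^t$ by $C$, and the Hermite expansion of $\nabla\xi_b$ gives

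$$dF(C)[\Delta^t]_{bb}\preceq\mathbb E[\nabla\xi_b\,\Delta^t_{bb}\nabla\xi_b].$$

Apply Lemma 1, using that $\Delta^t_{bb}=O(1)$ on retained sites. We obtain

$$\operatorname{tr}\ell\Delta^{t+1}\le\operatorname{tr}(\ell-\varepsilon_0)\Delta^t+K^2\|\ell\|\epsilon_pn+o(n).$$

Consequently, for a constant $\zeta_0<1$ independent of $p$ and $t$,

$$\limsup n^{-1}\operatorname{tr}\Delta^t\lesssim\zeta_0^t+\epsilon_p. \tag{11}$$

Since $R^{t+1}\preceq Q^{t+1}\approx Q^t$, (10) also gives

$$\mathbb E\|w^{t+1}-w^t\|^2\le\operatorname{tr}\Delta^t+o(n). \tag{12}$$

**Step 4: return to $\xi$.** We have $\sum_a\|\operatorname{Cov}w^t_a-C_a+\Delta^t_{aa}\|=o(n)$. After removing $o(n)$ more sites, each summand is uniformly $o(1)$ on good sites.

Take any sequence of good retained sites. Along a subsequence, $C_a$, the coefficients $q_a$ and the functions $\xi_a$ converge, by (6) and the Arzelà–Ascoli theorem. By Lemma 4 we may also assume that $(w_a^t,g_a)$ converges, with all moments, to a pair of independent Gaussian vectors $(Z',g')$. The covariance of $Z'$ is at most $\lim C_a$.

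Add an independent Gaussian vector to $Z'$ to obtain $Z$ with covariance $\lim C_a$. The limit of $Y_a^t$ is the conditional expectation, given $(Z',g')$, of the truncated expansion at $(Z,g')$. Jensen's inequality and the Lipschitz bound now give, uniformly over good retained sites,

$$\mathbb E\|Y_a^t-\xi_a(w_a^t,\omega_a)\|^2\lesssim\operatorname{tr}(v_a-v_a^p)+\operatorname{tr}\Delta^t_{aa}+o(1).$$

Because $\omega_a$ is discrete, the convergence also holds conditionally on $\omega_a$, in the quadratic Wasserstein distance. This gives $Z_a$, independent of $\omega_a$, with $\mathbb E\|w_a^t-Z_a\|^2\le\operatorname{tr}\Delta^t_{aa}+o(1)$.

At the other sites, choose $Z_a$ independently. Sites that are not retained have $Y_a^t=0$ and contribute $\lesssim n/\sqrt p+o(n)$ to both sums, by (6). Retained sites that are not good contribute $o(n)$.

Now write

$$w^t-T\xi(w^t)=w^t-w^{t+1}+T\big(Y^t-\xi(w^t)\big).$$

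By (11) and (12), the first two errors in the proposition, divided by $n$, have upper limits $\lesssim\zeta_0^t+\epsilon_p+p^{-1/2}$.

Finally, $\|\operatorname{Cov}w^t\|=O(1)$, so all but $o(n^2)$ pairs of sites are good and have cross-covariance $o(1)$. By Lemma 4, $(w^t_a,\omega_a)$ and $(w^t_b,\omega_b)$ are asymptotically independent for such pairs. This gives the variance bound for fixed $p$ and $t$. Letting $p,t\to\infty$ sufficiently slowly completes the proof. ∎

### 3.4 From the approximate solution to the estimator

*Proof of Theorem 1.* Take $w$ from Proposition 1, put $w'=T\xi(w)$, and define

$$\tilde h=B+w,\quad \tilde\theta=\eta(\tilde h,\omega),\quad \tilde u=\tilde h-A\tilde\theta,\qquad \theta'=m+\chi w'+\xi(w),\quad u'=J\theta'+\bar y .$$

Write $\tilde\theta=(\tilde\beta,\tilde r)$ and $\theta'=(\beta',r')$. By (3), $L\theta'=Lm+w'$. Therefore

$$\|\theta'-\tilde\theta\|+\|u'-\tilde u\|=o_P(\sqrt n). \tag{13}$$

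For both the hatted and the tilded variables, put $\sigma=u_{\rm f}-\rho\beta$. Then $\sigma_i\in\lambda_i\partial|\beta_i|$ and $r_\mu=c_\mu u_\mu$. In this proof, $\Delta$ denotes a hatted variable minus the tilded one.

**Counting selected variables.** In the single-site problem, $\beta_i+\sigma_i$ is Lipschitz in $h$. It increases in $h_i$ with slope $\gtrsim1$ when the other coordinates are fixed. Under the prediction, it thus has a bounded density given $\omega_a$.

Put $t_i=|\tilde\beta_i+\tilde\sigma_i|-\lambda_i$, which is positive exactly when $\tilde\beta_i\ne0$. Apply Proposition 1 to Lipschitz approximations of indicators. For bounded deterministic $d_i$ and fixed $\zeta>0$, we get

$$\sum_id_i\big(1\{t_i>0\}-\Pi_i\big)=o_P(n),\qquad \#\{i:|t_i|\le\zeta\}\lesssim\zeta n+o_P(n). \tag{14}$$

**A priori bounds.** Comparing the objectives at two values of $c_\mu$ shows that $\hat u_\mu^2$ is nonincreasing in $c_\mu$. Comparing with $\beta=0$ gives $\sum c_\mu\hat u_\mu^2\le\sum c_\mu y_\mu^2$. Hence, for $q\ge0$,

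$$\mathbb E\sum_\mu\hat r_\mu^2\,1\{c_\mu>q\}\le\mathbb E[c^2;c>q]\sum_\mu\mathbb E[\hat u_\mu^2\mid c_\mu=1]\lesssim n\,\mathbb E[c^2;c>q]. \tag{15}$$

The same final bound, plus $o(n)$, holds for $\tilde r$. This follows from $|\tilde r_\mu|\le K|\tilde h_\mu|$ and Proposition 1.

Let $I=\{\mu:c_\mu>0\}$, and let the columns of $V$ be an orthonormal basis of the column space of $X_1$. By (R1),

$$\mathbb E\big\|V_I^\top V_I-\mathbb P(c>0)\,\mathrm{Id}\big\|_F^2\le\sum_\mu\|V_\mu\|^4\to0 .$$

So, with probability tending to one,

$$\|Xd\|\lesssim\|X_Id\|+\|d\|\quad\text{for all }d. \tag{16}$$

**The coefficients.** Consider

$$\mathcal E=\langle\Delta\theta,\Delta u\rangle=\sum_\mu c_\mu\Delta u_\mu^2+\rho\|\Delta\beta\|^2+\sum_i\Delta\beta_i\Delta\sigma_i .$$

Every term is nonnegative. For $d=\hat\beta-\beta'$, (13) gives $\|X_Id\|\le\sqrt{\mathcal E}+o_P(\sqrt n)$. By (15), (16) and the boundedness of $\Delta\sigma_i$,

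$$\|\Delta\theta\|+\|\Delta u\|\le O_P(1)\big(\sqrt n+\|\Delta\beta\|+\sqrt{\mathcal E}\big).$$

Skew-symmetry gives $\langle\hat\theta-\theta',\hat u-u'\rangle=0$. Combining this with (13), we find

$$\mathcal E\le o_P(1)\big(n+\sqrt n\,\|\Delta\beta\|\big). \tag{17}$$

If $\rho>0$, it follows that $\|\Delta\beta\|=o_P(\sqrt n)$.

Suppose that $\rho=0$. By (3), $\gamma T=\chi A+\chi J+\chi J\chi T$. The last term has equal traces over the covariates and over the samples, because $T_{\rm fs}=-T_{\rm sf}^\top$. Both traces of $\gamma T$ are $o(n)$, and both traces of $\chi J$ vanish. Since $\operatorname{tr}A_a\nabla\eta_a$ counts the active coordinates of a group,

$$\sum_i\Pi_i=\sum_\mu A_\mu\chi_\mu+o(n)=|I|-2\vartheta+o_P(n).$$

Here $\vartheta\gtrsim n$. By (14), for a small fixed $\zeta$ the set $S_0=\{i:t_i>-\zeta\}$ has size at most $|I|-3\vartheta/2$ with probability tending to one. Outside $S_0$ we have $\Delta\beta_i\Delta\sigma_i\ge\zeta|\Delta\beta_i|$.

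Form $S$ by adding to $S_0$ the $\lfloor\vartheta/2\rfloor$ remaining indices with the largest $|\Delta\beta_i|$, or all of them if fewer remain. Then $\|\Delta\beta_{S^c}\|\lesssim\mathcal E/\sqrt n$. Applying (R3) to $d$ gives

$$\|\Delta\beta\|\lesssim\sqrt{\mathcal E}+\mathcal E/\sqrt n+o_P(\sqrt n).$$

With (17), we again obtain $\|\Delta\beta\|=o_P(\sqrt n)$.

In both cases $\mathcal E=o_P(n)$. Then (16) gives $\|\Delta u_{\rm s}\|=o_P(\sqrt n)$. Since $\sum_{c_\mu\le q}\Delta r_\mu^2\le q\mathcal E$, (15) gives $\|\Delta r\|=o_P(\sqrt n)$.

**The subgradients.** This step needs an argument because $\|X\|$ may diverge. Put $z=\hat r-r'$. Then $\|z\|=o_P(\sqrt n)$ and $\|\Delta\sigma-X^\top z\|=o_P(\sqrt n)$. Thus $\Delta\sigma$ has bounded entries and lies within $o_P(\sqrt n)$ of the row space of $X_1$.

For each $\zeta>0$, the vectors with this entry bound that lie within $\zeta\sqrt n$ of that space have a deterministic $3\zeta\sqrt n$-net of bounded cardinality. Applying (14) to the squared entries of the net points, and letting $\zeta\to0$, gives

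$$\sum_i\Pi_i\Delta\sigma_i^2=\sum_{i:\,t_i>0}\Delta\sigma_i^2+o_P(n).$$

If $t_i>0$, then $\Delta\sigma_i=0$ unless $|\Delta\beta_i|\ge t_i$. By (14), the right side is therefore $o_P(n)$. The form of $\nabla\eta_a$ gives $\|\chi_{\rm f}\Delta\sigma\|^2\lesssim\sum_i\Pi_i\Delta\sigma_i^2=o_P(n)$.

Apply the identity $L=T(\mathrm{Id}-\chi L)$ to the vector $(0,z)$. It yields

$$\|X^\top z\|\lesssim\|z\|+\|\chi_{\rm f}X^\top z\|=o_P(\sqrt n).$$

We have shown that $\|\hat h-\tilde h\|=o_P(\sqrt n)$. With Proposition 1, this proves the first assertion. The coefficient $\beta_i$ is the soft threshold of $\beta_i+\sigma_i$ at $\lambda_i$. The latter variable is Lipschitz in the field and has a bounded conditional density under the prediction. The other two assertions follow. ∎

## 4 Applications

We first record two facts. If $C\succeq K^{-1}$ and the eigenvalues of $A_a+\rho$ are bounded above and away from zero, then a group of bounded size is fully active with probability bounded below, whatever $B_a$ is. Thus (R2) implies $\|\chi^{-1}\|\lesssim1$. The second fact concerns the mean equation.

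**Lemma 5.** *Let $\rho>0$ and $d_0=\min\{\rho,1/\mathbb Ec\}$. For block diagonal $A\succeq0$ and $C\succ0$, we have $D\succeq d_0$. The equation $B=Lm(B)+\bar y$ has a unique solution. It is continuous in $(A,C)$ and satisfies $d_0\|m\|^2\le\langle m_{\rm s},y\rangle$.*

*Proof.* The map $B\mapsto m(B)$ is an odd gradient map with derivative $0\prec\chi\preceq(A+d_0)^{-1}$. For samples, the upper bound is Jensen's inequality. The map differs boundedly from an invertible linear map, so it is a bijection. Hence $B-Am=\nabla\psi(m)$, where $\psi$ is even, separable over sites and $d_0$-strongly convex.

The equation becomes $\nabla\psi(m)-Jm=\bar y$, which is strongly monotone. This gives existence, uniqueness and the bound. Solutions for two parameter values satisfy

$$d_0\|m-m'\|\le\|\nabla\psi(m)-\nabla\psi'(m)\|, \tag{18}$$

which gives continuity. ∎

### 4.1 Correlated covariates

Let $M,N\to\infty$ with $K^{-1}\le M/N\le K$, and let groups have size at most $K$. Consider

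$$X=\Omega\Sigma^{1/2}+X_1 .$$

Here $\Sigma$ is deterministic and block diagonal along the groups, with $K^{-1}\preceq\Sigma\preceq K$. The matrix $X_1$ has rank at most $K$ and is independent of $\Omega$. We call $\Omega$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/N)$. Equicorrelated Gaussian covariates, with any fixed correlation in $[0,1)$, are of this form.

Let $\mathcal S(P)$ be block diagonal, with block $N^{-1}\operatorname{tr}(P_{\rm ss})\Sigma_a$ on a group and entry $N^{-1}\operatorname{tr}(\Sigma P_{\rm ff})$ on a sample. We modify the AMPR equations to

$$B=Lm+\bar y,\qquad A=\mathcal S(\chi),\qquad C=\mathcal S(W). \tag{19}$$

The factors enter only the mean equation, whereas AMPR also counts them in $A$ and $C$. Given $\Sigma$, one evaluation of (19) costs $O(NM)$ operations and $O(n)$ integrals of bounded dimension.

**Theorem 2.**

*(a) Let $\Omega$ be Gaussian, or let $\Omega=O_1\Omega_0O_2$ with independent Haar orthogonal $O_1,O_2$, deterministic $\Omega_0$, $\|\Omega_0\|\le K$ and $M\ne N$. The defects of the solutions of (4) that satisfy (R2) tend to zero in probability, uniformly over these solutions and over all $y$.*

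*(b) If $\Omega$ is Gaussian, the same holds for (19). Moreover, there is a constant $K'$ such that, with probability tending to one, (R2) implies (R3) with $K'$ in place of $K$.*

*(c) Let $\Omega$ be Gaussian and $\rho>0$. Let the rows of $X_1$ be $\Phi f_\mu/\sqrt N$, where the $f_\mu$ are independent standard Gaussian vectors of dimension at most $K$, and $\Phi$ is deterministic with entries bounded by $K$. Let $y_\mu$ be $x_\mu^\top\beta_0$ plus independent centered Gaussian noise of fixed positive variance, with $\beta_0$ deterministic and $\operatorname{Var}y_\mu\le K$. Then (19) has a solution with probability tending to one. The three errors in Theorem 1 tend to zero in probability, uniformly over its solutions.*

*Proof of (a).* Let $J_0$ be formed from $\Omega\Sigma^{1/2}$. Fix $\epsilon>0$. For block diagonal $D,P\succeq0$ with $\|D\|\lesssim1$ and $\operatorname{tr}P^4\lesssim n$, put

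$$G_\epsilon=(D+\epsilon-J_0)^{-1},\qquad H_\epsilon=G_\epsilon PG_\epsilon^\top .$$

Let $\bar G$ and $\bar H$ be their expectations over $\Omega$, with $D$ and $P$ held fixed. They are block diagonal, because the law of $J_0$ is invariant under changing the sign of a site. We claim that

$$\sup_{D,P}\big(|G_\epsilon-\bar G|_3+|H_\epsilon-\bar H|_3\big)\to0\quad\text{in probability.} \tag{20}$$

The norm $|\cdot|_3$ is at most the normalized Schatten 3-norm. Truncating the eigenvalues of $P$ at $q$ therefore costs $O(\epsilon^{-2}q^{-1/3})$, so we may assume that $P$ is bounded. Both matrices are then Lipschitz functions of $\Omega$ in the Frobenius norm.

Every 1-Lipschitz function of $\Omega$ is subgaussian at scale $n^{-1/2}$. In the Haar case, $M\ne N$ allows us to take $O_1,O_2$ special orthogonal and apply Meckes (2019, Theorem 5.17). Each norm in (20) thus has mean $O(n^{-1/6})$ and Lipschitz constant $O(n^{-1/3})$. It exceeds a fixed positive number with probability exponentially small in $n^{5/3}$. An operator norm net for $(D,P)$ has size $e^{O(n)}$, which proves (20).

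Now take a prediction satisfying (R2), with its matrix $D$ and with $P=\chi^{-1}v\chi^{-1}$. Put

$$H=GPG^\top=v+\chi Tv+vT^\top\chi+\chi Q\chi .$$

Since $\|G\|\lesssim1$, for small $\epsilon$ the difference $G-G_\epsilon$ is a matrix of norm $O(\epsilon)$ plus one of rank at most $2K$ and norm $O(1/\epsilon)$. Also $\|P\|\lesssim n^{1/4}$. Hence, uniformly,

$$|G-\bar G|_3+|H-\bar H|_3\lesssim\epsilon+o_P(1). \tag{21}$$

As $\epsilon$ is arbitrary, the off-diagonal parts of $G$ and $H$ tend to zero in $|\cdot|_3$. For a solution of (4) this gives $|T|_3\to0$. Truncating $v$ then gives $|Tv|_3\to0$, and the formula for $H$ gives $|Q-C|_3\to0$. ∎

*Proof of (b).* For a deterministic matrix $R$, we have $\mathbb E[J_0RJ_0]=-\mathcal S(R)+O(\|R\|/n)$ in operator norm. Apply Gaussian integration by parts to $(D+\epsilon-J_0)G_\epsilon=\mathrm{Id}$ and $(D+\epsilon-J_0)H_\epsilon=PG_\epsilon^\top$. The normalized traces fluctuate by $O((1+\|P\|)/n)$. For fixed $\epsilon$ we obtain, uniformly in $D,P$ and in operator norm,

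$$\bar G=(D+\epsilon+\mathcal S\bar G)^{-1}+o(1),\qquad \bar H=\bar G(P+\mathcal S\bar H)\bar G+o(1).$$

A solution of (19) satisfies $\chi=(D+\mathcal S\chi)^{-1}$ and $W=\chi(P+\mathcal SW)\chi$. We compare the two systems.

For positive definite block diagonal $U,V$, the map $R\mapsto\mathcal S(URV)$ acts on the two-dimensional range of $\mathcal S$ by an antidiagonal matrix. The product of its entries is

$$k(U,V)=N^{-2}\operatorname{tr}(U_{\rm s}V_{\rm s})\operatorname{tr}(\Sigma U_{\rm f}\Sigma V_{\rm f}).$$

By Cauchy–Schwarz, $k(U,V)^2\le k(U,U)k(V,V)$. If $U^{-1}\succeq\mathcal SU$, then bounding one factor $U$ in each trace gives $k(U,U)\le\max_\mu U_\mu(\mathcal SU)_\mu$. Therefore

$$k(\chi,\chi)\le\mathbb P(c>0)<1,\qquad k(\bar G,\chi)\le\sqrt{\mathbb P(c>0)}+o(1).$$

By (21), the normalized traces of $\bar G$ and $\bar H$ are bounded independently of small $\epsilon$. Applying $\mathcal S$ to

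$$\bar G-\chi=-\bar G(\epsilon+\mathcal S\bar G-A)\chi+o(1)$$

thus gives a uniformly invertible $2\times2$ system for $\mathcal S\bar G-A$. It follows that $\|\mathcal S\bar G-A\|+\|\bar G-\chi\|\lesssim\epsilon+o(1)$.

Next, $\bar H-W=\chi\,\mathcal S(\bar H-W)\chi+O(\epsilon)+o(1)$ in $|\cdot|_3$. The same argument gives $|\bar H-W|_3\lesssim\epsilon+o(1)$. By (21), $|G-\chi|_3$ and $|H-W|_3$ tend to zero. Since $W=v+\chi C\chi$, we conclude as in (a) that $\delta\to0$.

For (R3) we use a small ball argument, as in Wang (2018). Fix $I$ and $S$ with $|S|\le|I|-\vartheta$, where $\vartheta\gtrsim n$ by (R2). Let $\Gamma$ be the projection of $\mathbb R^I$ onto the orthogonal complement of the column space of $(X_1)_I$. For a unit vector $d$ and small $t$,

$$\mathbb P(\|\Gamma X_Id\|\le t)\le(O(t))^{|I|-K}.$$

On the event $\|\Omega\|\lesssim1$, we have $\|\Gamma X_I\|\lesssim1$. A net of mesh comparable to $t$ for unit vectors supported on $S$ has size $(O(1/t))^{|S|}$. The union bound over these nets and over all $I,S$ is at most $e^{O(n)}t^{\vartheta-K}$. It tends to zero for a small fixed $t$. Hence $\|d_S\|\lesssim\|\Gamma X_Id_S\|\lesssim\|X_Id\|+\|d_{S^c}\|$ for all $d$. ∎

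*Proof of (c).* Standard Gaussian bounds give (R1), with a larger constant, with probability tending to one. On an event of such probability, the distance from $y$ to the column space of $X_1$ is also $\gtrsim\sqrt n$.

Parametrize $A_\mu=\alpha$ and $C_a=\nu\Sigma_a$. Put $\varphi=c/(1+c\alpha)$ and $A_a=(M/N)\mathbb E\varphi\cdot\Sigma_a$. Lemma 5 determines $B$, which does not depend on $C_\mu$. The remaining equations are $C_\mu=N^{-1}\operatorname{tr}\Sigma W_{\rm f}$ and $(\alpha,\nu)=(\alpha',\nu')$, where

$$\alpha'=\frac{\operatorname{tr}\Sigma\chi_{\rm f}}N\le\frac K\rho,\qquad \nu'=\frac MN\mathbb E\varphi^2\,\frac{\operatorname{tr}\Sigma W_{\rm f}}N+\operatorname{Var}(\varphi)\frac{\|B_{\rm s}\|^2}N .$$

Let $0\le\alpha\le K/\rho$. Lemma 5 gives $\|m\|^2\lesssim\sqrt n\|m_{\rm s}\|$. Since $y-Xm_{\rm f}=D_{\rm s}m_{\rm s}$, the distance bound forces $\|m_{\rm s}\|\asymp\|B_{\rm s}\|\asymp\sqrt n$. Thus $\nu'\ge\nu_-$ for a constant $\nu_->0$.

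The Gaussian Poincaré inequality, conditionally on $\omega_a$, together with (2) gives

$$\nu'\le\frac{\alpha'\,\mathbb E\varphi^2}{\mathbb E\varphi}\,\nu+O(1).$$

When $\alpha'=\alpha$, the coefficient of $\nu$ equals $1-\kappa_\mu/\chi_\mu$, which is bounded away from one. Apply Brouwer's theorem to $(\alpha',\min\{\nu',\nu_+\})$ on the rectangle $[0,K/\rho]\times[\nu_-,\nu_+]$, with $\nu_+$ large. The cutoff is inactive at a fixed point, so a solution exists. The same bounds place every solution in this rectangle.

On the rectangle, $\|\chi^{-1}\|\lesssim1$. This bounds $A_\mu$ and $C_\mu$ from below at a solution. With $D\succeq d_0$, it also gives $\|T\|\lesssim1$. We have $\|v_a\|\lesssim1$ on groups and $v_\mu\lesssim1+(y_\mu-x_\mu^\top m_{\rm f})^2$ on samples. It remains to bound the eighth moments of these residuals.

The vector $m_{\rm f}$ minimizes $\|y-X\beta\|^2/(2D_\mu)+\psi_{\rm f}(\beta)$. Let $m^{(\mu)}$ be the minimizer without sample $\mu$, at the same parameters. Comparing objectives gives

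$$|y_\mu-x_\mu^\top m_{\rm f}|\le|y_\mu-x_\mu^\top m^{(\mu)}|.$$

Condition on the other rows, and suppose that they satisfy $\|y_{-\mu}\|^2\lesssim n$, $\|\Omega_{-\mu}\|\lesssim1$ and $\sum_{\mu'\ne\mu}f_{\mu'}f_{\mu'}^\top\succeq M/2$. These events hold for all $\mu$ together with probability tending to one. They imply

$$\mathbb E(x_\mu^\top d)^2\lesssim\big(\|d\|^2+\|X_{-\mu}d\|^2\big)/n\quad\text{for all }d.$$

By Lemma 5, (18) and the bound on $\chi^{-1}$, both $m^{(\mu)}$ and $X_{-\mu}m^{(\mu)}$ have norm $O(\sqrt n)$ and are $O(\sqrt n)$-Lipschitz on the rectangle. So $y_\mu-x_\mu^\top m^{(\mu)}$ is a Gaussian process on the rectangle, with bounded variance and with increments that are Lipschitz in $L^2$. By Dudley's bound and Gaussian concentration, its absolute supremum has a bounded eighth moment.

Hence $\operatorname{tr}v^4=O_P(n)$, uniformly over solutions. Part (b) and Theorem 1 finish the proof. ∎

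### 4.2 Arbitrary datasets

Theorem 1 also gives information about (4) on datasets where the prediction is inaccurate. We lift the data by rotations, in analogy with the graph covers used to study the Bethe approximation (Vontobel, 2013). Recall that a solution has $A,C\succ0$ by definition.

**Theorem 3.** *Let $\rho>0$. For every dataset and every grouping, (4) has at most one solution. It has exactly one if the groups are singletons, $y\ne0$, and the bipartite graph of nonzero entries of $X$ is connected.*

*Proof.* **Uniqueness.** Choose independent Haar matrices $O_a$ from the subgroup of $O(k)$ that fixes the all-ones vector $\mathbf 1$. Make $k$ copies of every site. Define a new dataset by the blocks $J_{ab}\otimes O_aO_b^\top$ and the response $y\otimes\mathbf 1$.

Any solution of (4), repeated on the copies, solves the lifted equations. The lifted matrices $T$ and $Q$ have blocks $T_{ab}\otimes O_aO_b^\top$ and $Q_{ab}\otimes O_aO_b^\top$. The lifted prediction is therefore regular, with a constant independent of $k$, and its expected defect is $O(k^{-1/2})$.

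Given two solutions, choose lifts along which both defects vanish. By Theorem 1, the law of $(\hat\theta,\hat u,\omega)$ at a uniformly chosen copy of $a$ converges to that of

$$\big(\theta^*_a,\;B_a+Z_a-A_a\theta_a^*,\;\omega_a\big)$$

for each solution. This law determines the parameters.

For a sample, conditioning on $c=0$ gives $B_\mu$ and $C_\mu$. The variance of $u$ given $c=1$ then gives $A_\mu$.

For a group, fix $\lambda$. On the event $\theta^*_a=0$, the vector $u$ has the density of $\mathcal N(B_a,C_a)$ restricted to a box. This gives $B_a$ and $C_a$. On the open orthant with signs $s_i$, the vector $\theta_a^*$ has a Gaussian density with mean $(A_a+\rho)^{-1}(B_a-(\lambda_is_i)_i)$. Varying the signs gives $A_a$.

**Existence.** Constants may now depend on the dataset. Let $0\le A_a\le\|J\|^2/d_0$ and $\epsilon\le C_a\le R$, with $0<\epsilon\le1$. Obtain $B$ from Lemma 5. Set $A'_a=1/G_{aa}-D_a$, and let $C'_a$ be $Q_{aa}$ clipped to $[\epsilon,R]$.

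Let $j_a$ be column $a$ of $J$ without its diagonal entry. The Schur complement formula gives

$$A_a'=j_a^\top\big((D-J)_{-a,-a}\big)^{-1}j_a\in(0,\|J\|^2/d_0].$$

Brouwer's theorem gives a fixed point, at which $T_{aa}=0$. The vector $B$ is bounded independently of $\epsilon$ and $R$. So is $T=(\mathrm{Id}-L\chi)^{-1}L$, since this expression is continuous on the compact set where $0\le\chi_a\le1/(A_a+d_0)$.

By (8), $\sum_a\gamma_aC_a\le\sum_bA_bv_b+O(1)$. The Poincaré inequality gives $v_b\le\mathbb E(\xi_b')^2C_b+O(1)$. With (7), these yield $\sum_b\kappa_bC_b=O(1)$. On covariates $\kappa_b\ge\rho\,\mathbb E(\xi_b')^2$, and on samples $\kappa_b$ is bounded below. Hence $v$ and $Q$ are bounded, and the upper cutoff is inactive for large $R$.

Let $\epsilon\to0$ along a subsequence on which $A,B,C,m,\chi,v,T$ converge. In the limit, $C_a=\sum_bT_{ab}^2v_b$. We must show that $C_a>0$.

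Let $\mathcal Z=\{a:v_a=0\}$. On $\mathcal Z$ we have $C_a=0$, by the formula for $v_\mu$ and because soft thresholding is not affine. Hence $T_{ab}=T_{ba}=0$ for $a\in\mathcal Z$ and $b\notin\mathcal Z$. The same is true of $L=(\mathrm{Id}+T\chi)^{-1}T$. By connectedness, $\mathcal Z$ is empty or contains every site.

In the second case $B_{\rm s}=m_{\rm s}=0$. Lemma 5 then gives $m=0$, so $y=B_{\rm s}=0$, a contradiction. Thus every $v_b$ is positive. No row of $T$ vanishes, since $L=T(\mathrm{Id}-\chi L)$. Therefore $C_a>0$. By continuity, the limit solves (4), and $A_a=A_a'>0$. ∎

## 5 Conclusion

Under conditions (R1)–(R3), a small defect certifies a semi-analytic prediction for the one dataset on which it was computed. This supplies a rigorous counterpart to the overlap rule of Obuchi and Kabashima. It allows correlations within bounded groups and through finitely many strong factors. For the elastic net in a Gaussian factor model, an asymptotically exact prediction is obtained by keeping the factors in the mean equation and omitting them from the other two.

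Several questions remain. We have no explicit relation between $\delta_0$ and $\varepsilon$, so the certificate does not yet give numerical error bars. The errors are averaged over coordinates, and the resampling weights are independent. For $\rho=0$, existence and regularity of a solution are hypotheses. Finally, we have not proved convergence of any particular iteration for (4) or (19).
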